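# GLOBAL BEHAVIOR OF PARALLEL PROJECTION METHOD BEYOND SEMI-ALGEBRAIC SETS AND FINITE UNIONS OF CONVEX SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The parallel projection method (PPM) seeks a common point of finitely many closed sets in a Euclidean space. Yamagishi and Yamada showed that it converges from every initial point under two assumptions: a certain convex subset $K$ of the intersection is nonempty, and the sets are all semi-algebraic or all finite unions of convex sets. We prove that the second assumption can be deleted when $K$ has codimension at most two, and that this threshold is sharp. In every codimension, we extend both convergence theorems to sets truncated by arbitrary closed sets that are star-shaped with respect to a ball around a point of $K$. Under $K\ne\emptyset$ alone, the first $N$ steps have total length $o(\sqrt{\log N})$, which is optimal. Finally, for the nonnegative low-rank feasibility problem, every PPM sequence converges linearly, at a rate that may depend on the sequence.

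***Index Terms***— Nonconvex feasibility problem, parallel projection method, star-shaped set, global convergence

## 1. INTRODUCTION

Many estimation tasks ask for a signal that satisfies several constraints at once. Given closed subsets $S_1,\dots,S_p$ of $\mathcal H=\mathbb R^d$, the problem is to

$$\text{find } x_*\in\bigcap_{i=1}^pS_i. \tag{1}$$

Write $P_S(x)$ for the set of points of $S$ nearest to $x$.

> **PPM.** Fix $x_0\in\mathcal H$ and weights $w_i>0$ with $\sum_iw_i=1$. For $k=0,1,\dots$, choose any $y_{i,k}\in P_{S_i}(x_k)$ and put $x_{k+1}=\sum_iw_iy_{i,k}$.

For intersecting convex sets, PPM converges with finite length [2]. For nonconvex sets, a transversal intersection gives local linear convergence [3]. Without transversality, projection methods have mainly been analyzed for finite unions of convex sets [4, 5, 6], and for semi-algebraic or definable sets through the Kurdyka–Łojasiewicz inequality [7, 8, 9].

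To reach a solution of (1) from every initial point, Yamagishi and Yamada [1] introduced the special feasibility condition

$$K:=\bigcap_{i=1}^p\operatorname{Inc}(S_i)\neq\emptyset, \tag{2}$$

where

$$\operatorname{Inc}(S):=\{z\in\mathcal H\mid\langle x-y,z-y\rangle\le0\ \text{ for all }x\in\mathcal H,\ y\in P_S(x)\}.$$

Their main results assert convergence under (2) if all the sets are finite unions of closed convex sets [1, Theorem 3], or all are semi-algebraic [1, Theorem 4]. They also note that $\operatorname{int}K\ne\emptyset$ suffices. The general theory of Fejér monotone sequences extends this last observation to codimension one [10].

In this paper we ask how much structure is needed in addition to (2). We obtain the following results.

1. Condition (2) alone bounds the path length by $o(\sqrt{\log N})$, and this is optimal (Theorem 1).
2. Arbitrary closed sets are allowed if $\dim K\ge d-2$, and this bound cannot be lowered (Theorem 2). In particular, (2) alone suffices in the plane.
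3. In every dimension, the structural assumptions of [1] are needed only before truncation by sets $B$ with a fixed point of $K$ in $\operatorname{int}\operatorname{Inc}(B)$ (Theorem 3). This contains all three convergence criteria of [1].

The two structural assumptions cannot be mixed: PPM can diverge under (2) for a rank constraint and one compact convex set (Example 2). We end by proving the linear convergence that was observed numerically in [1, Sect. 6] for nonnegative low-rank matrices (Theorem 4).

## 2. PRELIMINARIES

The set $\operatorname{Inc}(S)$ is closed and convex, and taking $x=z$ shows that it lies in $S$. If $S$ is star-shaped about $z$, then $z\in\operatorname{Inc}(S)$, because each $y\in P_S(x)$ is also the projection of $x$ onto the segment $[z,y]$.

The letters $c,C$ denote positive constants that do not depend on the iteration indices and may change from line to line. For a PPM sequence, put

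$$u_{i,k}=x_k-y_{i,k},\qquad g_k=\sum_iw_iu_{i,k}=x_k-x_{k+1},\qquad h_k^2=\sum_iw_i\|u_{i,k}\|^2 .$$

The next lemma includes the Fejér inequality of [1, Theorem 1].

**Lemma 1.** *Let $z\in K$ and $b_k=\langle g_k,x_k-z\rangle$. Then*

$$h_{k+1}^2\le h_k^2-\|g_k\|^2, \tag{3}$$

$$\|u_{i,k}\|^2\le\langle u_{i,k},x_k-z\rangle, \tag{4}$$

$$h_k^2\le b_k\le\|x_k-z\|^2-\|x_{k+1}-z\|^2\le2b_k. \tag{5}$$

*Hence $(x_k)$ is bounded, $\sum_kb_k<\infty$, $h_k\downarrow0$, and every cluster point solves (1).*

*Proof.* We have $h_{k+1}^2\le\sum_iw_i\|x_{k+1}-y_{i,k}\|^2=h_k^2-\|g_k\|^2$. Inequality (4) follows from the definition of $\operatorname{Inc}(S_i)$, and averaging it gives $h_k^2\le b_k$. The difference of squares in (5) equals $2b_k-\|g_k\|^2$, and $\|g_k\|^2\le h_k^2\le b_k$. ∎

The limiting normal cone $N_S(y)$ consists of the limits of $t_j(x_j-y_j)$ with $t_j\ge0$, $y_j\in P_S(x_j)$ and $y_j\to y$. "Definable" refers to one fixed o-minimal structure on the real field. Semi-algebraic sets are always definable. We use two known results.

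**Fact 1** [12, Theorem 6.42]. *If $T,B$ are closed, $y\in T\cap B$, and $N_T(y)\cap(-N_B(y))=\{0\}$, then $N_{T\cap B}(y)\subset N_T(y)+N_B(y)$.*

**Fact 2** [7], [8, Theorem 4.1]. *Let $F$ be definable and lower semicontinuous with values in $[0,\infty]$, and let $F(\bar v)=0$. There are $\eta>0$ and a continuous concave function $\varphi$ on $[0,\eta)$, with $\varphi(0)=0$ and $\varphi'>0$ on $(0,\eta)$, such that*

$$\varphi'(F(v))\,\|\zeta\|\ge1$$

*for all $v$ near $\bar v$ with $0<F(v)<\eta$ and all limiting subgradients $\zeta\in\partial F(v)$.*

## 3. ASYMPTOTIC PROPERTIES OF PPM

### 3.1. Basic Estimate

**Theorem 1** (Path length). *Assume (2), and let $\ell_N=\sum_{k<N}\|x_{k+1}-x_k\|$ for a PPM sequence. Then*

$$\ell_N\le\operatorname{dist}(x_0,K)\sqrt{1+\log N}\qquad\text{and}\qquad\ell_N=o(\sqrt{\log N}).$$

*Conversely, for every positive sequence $\varepsilon_N\to0$, there are two compact sets in $\mathbb R^3$ satisfying (2) and a PPM sequence with $\limsup_N\ell_N/(\varepsilon_N\sqrt{\log N})=\infty$.*

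### 3.2. Global Convergence

**Theorem 2** (Arbitrary closed sets). *Assume (2) and $\dim K\ge d-2$. Then every PPM sequence converges to a solution of (1).*

*Conversely, for every nonempty convex $K_0\subset\mathcal H$ with $\dim K_0\le d-3$, there are two closed sets with $K_0\subset K$ for which some PPM sequence does not converge.*

For the next theorem, fix $z\in K$. A *truncation with base $T$* is a set $T\cap B$, where $T$ and $B$ are closed and

$$z\in\operatorname{Inc}(T),\qquad z\in\operatorname{int}\operatorname{Inc}(B).$$

The set $B$ need not be convex or definable.

**Theorem 3** (Truncated sets). *Let $z\in K$. Suppose that each $S_i$ is a finite union of truncations, and that either*

*(a) all the bases are finite unions of closed convex sets, or*

*(b) all the bases are definable.*

*Then every PPM sequence converges to a solution of (1), with finite length in case (b). For a given sequence, it suffices that the $S_i$ agree with such unions near one of its cluster points.*

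**Remark 1.** Taking $T=S_i$ and $B=\mathcal H$ recovers [1, Theorems 3 and 4]. Taking $T=\mathcal H$ and $B=S_i$ recovers the criterion $\operatorname{int}K\neq\emptyset$.

**Remark 2** (Idea of the proofs). The summable numbers $b_k$ control some components of each residual $u_{i,k}$. In Theorem 2 only one direction is left uncontrolled, and a one-dimensional property of nearest points prevents drift along it. In Theorem 3 the controlled components include the whole contribution of $B$. We can then adapt the local arguments of [4, Theorem 3.4] and [8, 9].

### 3.3. Proofs

*Proof of Theorem 1.* By (3) and (5),

$$\sum_k(k+1)\|g_k\|^2=\sum_k\sum_{j\ge k}\|g_j\|^2\le\sum_kh_k^2\le\operatorname{dist}(x_0,K)^2 .$$

This is the usual summation argument for convex gradient methods. The Cauchy–Schwarz inequality gives the first bound, and applying it to tails gives the second. The converse is Example 1 below. ∎

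*Proof of Theorem 2.* For the converse, choose coordinates with $K_0\subset\{0\}\times\mathbb R^{d-3}$ and take the products of the sets in Example 1 with $\mathbb R^{d-3}$.

We now prove convergence. We may assume $d\ge2$, replacing $S_i$ by $S_i\times\mathbb R$ if necessary. We may also assume that all $h_k>0$, since otherwise the sequence becomes constant.

*Step 1: one uncontrolled direction.* Place the origin in the relative interior of $K$, and define $b_k$ with $z=0$. Choose a subspace $L$ of dimension $d-2$ and $\rho>0$ such that $\{z\in L\mid\|z\|\le\rho\}\subset K$.

By (5), $\|x_k-z\|$ converges for all these $z$. Hence $P_Lx_k$ and $\|P_{L^\perp}x_k\|$ converge. If the latter limit is zero, we are done, so assume that it is positive.

Let $Q_k$ be the orthogonal projection onto $L+\mathbb Rx_k$. For large $k$,

$$\|Q_ku\|\le C\big(\|P_Lu\|+|\langle u,x_k\rangle|\big)\qquad(u\in\mathcal H). \tag{6}$$

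Applying (4) to the above points $z$ gives

$$\rho\|P_Lu_{i,k}\|\le\langle u_{i,k},x_k\rangle\le b_k/w_i,\qquad\text{so}\qquad\|Q_ku_{i,k}\|\le Cb_k. \tag{7}$$

*Step 2: the cost of moving a distance $h_k$.* Put $\Phi_k=h_k+\sum_{j\ge k}b_j$, so that $\Phi_k\downarrow0$. We claim that, for all large $k$, if $m>k$ is the first index with $\|x_m-x_k\|\ge h_k$, then

$$\Phi_k-\Phi_m\ge c\,h_k. \tag{8}$$

Otherwise there are such pairs $(k,m)$ with $k\to\infty$ and $\Phi_k-\Phi_m=o(h_k)$. Pass to a subsequence with $x_k\to\bar x$, and let $\Lambda$ be the line $(L+\mathbb R\bar x)^\perp$.

Uniformly for $k\le j<m$, the projections $Q_j$ tend to $P_{\Lambda^\perp}$. Moreover, (3) and (7) give

$$h_j/h_k\to1,\qquad\|g_j\|=o(h_k),\qquad\|Q_ju_{i,j}\|=o(h_k).$$

We also have $\|Q_k(x_j-x_k)\|=o(h_k)$. This follows from (6), because (7) gives $\|P_L(x_j-x_k)\|=o(h_k)$ and (5) gives

$$2|\langle x_j-x_k,x_k\rangle|=\big|\|x_j\|^2-\|x_k\|^2-\|x_j-x_k\|^2\big|\le2(\Phi_k-\Phi_m)+h_k^2 .$$

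Consider the uniformly bounded sets

$$\big\{h_k^{-1}(x_j-x_k,\ y_{1,j}-x_k,\dots,y_{p,j}-x_k)\ \big|\ k\le j<m\big\}.$$

A subsequence has a Hausdorff limit $G$. By the preceding estimates, $G$ lies in $\Lambda^{p+1}$, which we identify with $\mathbb R^{p+1}$. The rescaled steps tend to zero, so the first coordinates of $G$ cover a compact interval $I$ of length one.

For each $s\in I$, select $(s,a_1(s),\dots,a_p(s))\in G$. The PPM update, the definition of $h_j$, and the nearest-point property give, for $s,s'\in I$,

$$\sum_iw_ia_i(s)=s,\qquad\sum_iw_i(s-a_i(s))^2=1,\qquad|s-a_i(s)|\le|s-a_i(s')|. \tag{9}$$

Square the last relation and add the version with $s,s'$ exchanged. This shows that each $a_i$ is nondecreasing. The first relation then makes each $a_i$ continuous. Thus $a_i(I)$ is an interval, and $a_i(s)$ is the projection of $s$ onto it. In particular, $a_i$ is 1-Lipschitz.

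The first relation now forces $a_i(s)=s+\gamma_i$ with constants $\gamma_i$. If $s$ is the midpoint of $I$, its projection $a_i(s)$ is interior to $a_i(I)$ and so equals $s$. Hence every $\gamma_i=0$, contradicting the second relation in (9). This proves (8).

*Step 3: convergence.* Since $\|g_j\|\le h_k$ for $j\ge k$, (8) gives

$$\|x_j-x_k\|\le2h_k\le2(\Phi_k-\Phi_m)/c\qquad(k\le j\le m).$$

Restart at $m$ and repeat. If at some restart index $k'$ no exit index exists, all later iterates lie within $h_{k'}\le h_k$ of $x_{k'}$. In either case,

$$\sup_{j\ge k}\|x_j-x_k\|\le2\Phi_k/c+h_k\to0 .$$

The sequence is therefore Cauchy, and its limit solves (1) by Lemma 1. ∎

*Proof of Theorem 3.* Let $\bar x$ be a cluster point near which the representation holds. By shrinking the neighborhood, discard the truncations that do not contain $\bar x$. Choose $\rho>0$ so that the closed ball of radius $\rho$ about $z$ lies in $\operatorname{Inc}(B)$ for all remaining $B$.

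Let $y\in T\cap B$. Passing to limits in the definition of $\operatorname{Inc}$ gives

$$\langle\nu,y-z\rangle\ge0\quad(\nu\in N_T(y)),\qquad\langle e,y-z\rangle\ge\rho\|e\|\quad(e\in N_B(y)). \tag{10}$$

Thus $\nu+e=0$ forces $e=0$, and Fact 1 applies.

Suppose $\|x_k-\bar x\|<\delta$, where $\delta\le1/2$ is small. Since $\bar x\in S_i$, we have $h_k<\delta$ and $\|y_{i,k}-\bar x\|<2\delta$. The point $y_{i,k}$ is a local nearest point to $x_k$ in one of the truncations, say with base $T_i$. Hence $u_{i,k}$ is normal to that truncation. Fact 1 and (10) yield

$$u_{i,k}=\nu_{i,k}+e_{i,k},\qquad\nu_{i,k}\in N_{T_i}(y_{i,k}),\qquad\sum_iw_i\|e_{i,k}\|\le b_k/\rho. \tag{11}$$

*Case (a).* Take $\delta$ so small that each convex piece of a base that comes within $3\delta$ of $\bar x$ contains $\bar x$. Then $\langle\nu_{i,k},\bar x-y_{i,k}\rangle\le0$, and so

$$\|y_{i,k}-\bar x\|^2\le\|x_k-\bar x\|^2+2\langle u_{i,k},\bar x-y_{i,k}\rangle\le\|x_k-\bar x\|^2+2\|e_{i,k}\|.$$

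Averaging gives $\|x_{k+1}-\bar x\|^2\le\|x_k-\bar x\|^2+2b_k/\rho$. For any $0<\varepsilon<\delta$, some $k$ satisfies

$$\|x_k-\bar x\|^2+\frac2\rho\sum_{j\ge k}b_j<\varepsilon^2 .$$

By induction, all later iterates stay within $\varepsilon$ of $\bar x$. Thus $x_k\to\bar x$.

*Case (b).* We may assume that all $h_k>0$. For each choice of bases, define

$$F(x,y_1,\dots,y_p)=\sum_iw_i\|x-y_i\|^2\quad\text{if all }y_i\in T_i,$$

and $F=\infty$ otherwise. Apply Fact 2 at $(\bar x,\dots,\bar x)$. The sum $\varphi$ of the finitely many resulting functions works for every choice of bases.

At $(x_k,y_{1,k},\dots,y_{p,k})$, the relevant $F$ has value $h_k^2$. By (11), it has the limiting subgradient

$$2(g_k,-w_1e_{1,k},\dots,-w_pe_{p,k}).$$

Since $b_k\le\|x_0-z\|\,\|g_k\|$, this vector has norm at most $C\|g_k\|$. For small $\delta$, concavity and (3) give

$$\varphi(h_k^2)-\varphi(h_{k+1}^2)\ge\varphi'(h_k^2)\|g_k\|^2\ge\|g_k\|/C .$$

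Choose $k$ with $\|x_k-\bar x\|+C\varphi(h_k^2)<\delta$. By induction, the later iterates remain within $\delta$ of $\bar x$ and have total length at most $C\varphi(h_k^2)$. ∎

## 4. ON THE SHARPNESS OF THE CONDITIONS

Spirals are a familiar source of nonconvergence, for gradient flows [13] and for alternating projections [4]. The sets in [4] violate (2), whereas those below satisfy it. Both examples use $w_1=w_2=1/2$, with indices starting at a sufficiently large $k_0$.

**Example 1** (Optimal path length). *Given positive $\varepsilon_N\to0$, there are two compact sets in $\mathbb R^3$, star-shaped about $0$, and a PPM sequence that clusters on a whole circle and satisfies $\limsup_N\ell_N/(\varepsilon_N\sqrt{\log N})=\infty$.*

*Proof.* Choose increasing integers $N_j$ with $\varepsilon_{N_j}\le4^{-j}$ and $\log N_j\ge16^j$. Put

$$\tau_j=1/\log N_j,\qquad s_k=\sum_{j\ge1}2^{-j}\sqrt{\tau_j}\,k^{-1-\tau_j}.$$

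Then $ks_k\downarrow0$ and $k^{3/2}s_k\uparrow\infty$. Minkowski's inequality gives $\sum_kks_k^2<\infty$, while

$$\sum_{k\le N_j}s_k\ge e^{-1}2^{-j}\sqrt{\log N_j}\to\infty. \tag{12}$$

Define

$$\eta_k^2=2\sum_{j\ge k}s_j^2\asymp ks_k^2,\qquad r_k=1+3\sum_{j\ge k}\eta_j^2 .$$

Since $r_k-r_{k+1}=o(s_k)$, there are points $\xi_k\in\mathbb R^2$, turning counterclockwise, with $\|\xi_k\|=r_k$ and $\|\xi_{k+1}-\xi_k\|=s_k$. Their steps are asymptotically tangential, and they cluster on the whole unit circle.

Let $S_\pm$ be the closure of the union of the segments $[0,(\xi_m,\pm\eta_m)]$, $m\ge k_0$. We claim that $(\xi_{k+1},\pm\eta_{k+1})\in P_{S_\pm}(\xi_k,0)$. Then $x_k=(\xi_k,0)$ is a PPM sequence, and (12) finishes the proof.

The claim says that, for $m\ge k_0$ and $t\in[0,1]$,

$$q(t):=\|\xi_k-t\xi_m\|^2+t^2\eta_m^2\ \ge\ s_k^2+\eta_{k+1}^2=\eta_k^2-s_k^2 .$$

*Case $m\le k$.* The ratio $\eta_j/r_j$ decreases, because $\eta_{j+1}/\eta_j\le1-c/j$ and $r_{j+1}/r_j=1-o(1/j)$. Minimizing $(r_k-tr_m)^2+t^2\eta_m^2$ over $t$ gives

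$$q(t)\ge\frac{r_k^2\eta_m^2}{r_m^2+\eta_m^2}\ge\frac{r_k^2\eta_k^2}{r_k^2+\eta_k^2}\ge\eta_k^2-\eta_k^4\ge\eta_k^2-s_k^2 .$$

*Case $m>k$ and $r_k-r_m\ge\eta_k$.* Here $q(t)\ge(r_k-tr_m)^2\ge\eta_k^2$.

*Case $m>k$ and $r_k-r_m<\eta_k$.* We have $r_k-r_m\ge c\min(m-k,k)\eta_k^2$ and $k\eta_k\to\infty$, so $m-k=o(k)$ uniformly. Therefore $\|\xi_k-\xi_m\|^2\le(m-k)^2s_k^2=o(r_k-r_m)$, and

$$2\langle\xi_k-\xi_m,\xi_m\rangle=r_k^2-r_m^2-\|\xi_k-\xi_m\|^2\ge r_k-r_m\ge2\eta_m^2 .$$

Thus $q'(1)\le0$, and $q(t)\ge q(1)$ on $[0,1]$.

The path from $\xi_k$ to $\xi_m$ has length $o(1)$, so its steps make mutual angles below $\pi/3$. Since $s_j$ decreases, expanding the square gives

$$\|\xi_m-\xi_k\|^2\ge s_k^2+2\sum_{k<j<m}s_j^2=s_k^2+\eta_{k+1}^2-\eta_m^2 .$$

This is the required bound on $q(1)$. ∎

**Example 2** (Rank constraint and a convex set). *Let $S_1=\{X\in\mathbb R^{2\times2}\mid\operatorname{rank}X\le1\}$. There is a compact convex set $S_2\ni0$ for which a PPM sequence does not converge, although (2) holds and all projections along the sequence are unique.*

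*Proof.* Let $E$ be the orthogonal projector onto the span of $(\cos\theta,\sin\theta)$, and let $J=I-E$. For large real $t$, put

$$\lambda=1+(\log t)^{-1/4},\qquad\eta=\frac1{\sqrt t\,\log t},\qquad X=\lambda E+\eta J .$$

Choose an increasing function $\theta(t)$ by requiring

$$\|X'\|^2=\lambda'^2+\eta'^2+2(\lambda-\eta)^2\theta'^2=-\eta\eta'. \tag{13}$$

Then $(t\log t)\theta'$ is an analytic function of $((\log t)^{-1/4},t^{-1/2})$ near $(0,0)$, with value $1/2$ there. Hence $\theta'\sim1/(2t\log t)$ and $\theta\to\infty$, so $X(k)$ does not converge. Also, for $0\le j\le3$,

$$X^{(j)}=O(t^{-j}),\qquad(\eta J)^{(j)}=O(t^{-j-1/2}).$$

Define

$$V(t)=X(t+1)-X(t),\qquad D=\eta J+2V,\qquad A=X+D,$$

and use subscripts for values at integers. Note that $V^{(j)}=O(t^{-j-1})$ for $j\le2$. Let $S_2$ be the closed convex hull of $0$ and all $A_m$, $m\ge k_0$. Both sets are star-shaped about $0$, so (2) holds.

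We have $P_{S_1}(X_k)=\lambda_kE_k$ and $(\lambda_kE_k+A_k)/2=X_{k+1}$. It remains to prove $P_{S_2}(X_k)=A_k$. With $\phi(s)=\langle D_k,A(s)-A_k\rangle$, this amounts to

$$\langle D_k,A_k\rangle\le0\qquad\text{and}\qquad\phi(m)\ge0\quad(m\ge k_0).$$

The first inequality holds because $\langle D,A\rangle=2\lambda\lambda'+O(\eta^2)$ and $\eta^2=o(|\lambda'|)$. For the second, put $\sigma(s)=|\sin(\theta(s)-\theta_k)|$, so that $\langle J_k,E(s)\rangle=\sigma(s)^2$.

*Case $k/2\le m\le2k$.* The function $\langle J,V\rangle=\eta'+\langle J,V-X'\rangle$ is $O(t^{-3/2})$, and its derivative is $O(t^{-5/2})$. Hence

$$\tfrac12(\|D\|^2)'=\eta\eta'+O(t^{-3}),\qquad\langle D,X'\rangle=\eta\eta'+2\|X'\|^2+O(t^{-3}).$$

Adding these and using (13) gives $\phi'(k)=O(k^{-3})$.

Put $W=2\eta J+2V$. Then $\phi(s)=\eta_k\lambda(s)\sigma(s)^2+\psi(s)$, where

$$\psi(s)=\eta_k\langle J_k,W(s)-W_k\rangle+2\langle V_k,A(s)-A_k\rangle .$$

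Here $\psi(k)=0$, $\psi'(k)=\phi'(k)$, and $\psi''=O(k^{-3})$ on $[k/2,2k]$. Since $m$ is an integer,

$$\phi(m)\ge\big(ck^{-5/2}(\log k)^{-3}-Ck^{-3}\big)(m-k)^2\ge0 .$$

*Case $m\notin[k/2,2k]$.* Since $\|V\|=o(\eta)$, we have $\langle J_k,A_m\rangle\ge\sigma(m)^2/2+\eta_m$ and $\langle J_k,A_k\rangle\le3\eta_k$. Thus

$$\phi(m)\ge\eta_k\big(\sigma(m)^2/2+\eta_m\big)-3\eta_k^2+2\langle V_k,A_m-A_k\rangle. \tag{14}$$

The last two terms are $O(1/k)$. The first term dominates them if $m\le\sqrt k$ or $\sigma(m)\ge k^{-1/8}$. The latter condition holds when $\sqrt k\le m\le k^2$, because then $c/\log k\le|\theta_m-\theta_k|\le1$.

There remains the case $m>k^2$ with $\sigma(m)<k^{-1/8}$. Here

$$A_m-A_k=(\lambda_m-\lambda_k)E_k+O(k^{-1/8}),\qquad\langle V_k,E_k\rangle=\lambda'(k)+O(k^{-2}).$$

Since $\lambda_k-\lambda_m\ge c(\log k)^{-1/4}$, the last term of (14) is at least $ck^{-1}(\log k)^{-3/2}$. This exceeds $3\eta_k^2$. ∎

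## 5. APPLICATION OF THEOREM 3

The first application combines definable constraints, such as rank and sparsity, with convex constraints that need not be definable.

**Corollary 1.** *Let $z\in K$. Suppose that each $S_i$ is either definable, or convex with $z$ in its relative interior. Then every PPM sequence has finite length and converges to a solution of (1).*

*Proof.* Let $S_i$ be such a convex set, with affine hull $T$. Then $S_i=T\cap B$, where $B=S_i+(T-z)^\perp$ is closed and convex and has $z$ in its interior. Apply Theorem 3(b). ∎

Example 2 shows that the relative interior condition cannot be omitted.

Our second application strengthens [1, Corollary 2]. The linear rates in [3], and in [11] for alternating projections, are local and assume a transversal or nontangential intersection. For the sets below, transversality fails at every nonnegative rank-$r$ matrix that has both a zero row and a zero column.

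**Theorem 4** (Nonnegative low-rank matrices). *Let $S_1=\mathbb R_+^{m\times n}$ and $S_2=\{X\in\mathbb R^{m\times n}\mid\operatorname{rank}X\le r\}$. Every PPM sequence satisfies*

$$\|X_k-X_*\|_F\le Cq^k$$

*for some $X_*\in S_1\cap S_2$, $C>0$ and $q\in(0,1)$, which may depend on the sequence.*

*Proof.* Both sets are semi-algebraic cones, so Theorem 3 gives $X_k\to X_*\in S_1\cap S_2$. We may assume that all $h_k>0$.

Suppress $k$ and write $X=P+U=Y+R$, where $P$ and $Y$ are the chosen projections onto $S_1$ and $S_2$. Then $P\ge0$ and $U\le0$ have disjoint supports. The singular value decomposition gives $RY^\top=0$ and $R^\top Y=0$. The next iterate is $X-G$, where $G=w_1U+w_2R$.

*Step 1: rows and columns.* For row $i$, put $\delta_i^2=w_1\|U_{i\cdot}\|^2+w_2\|R_{i\cdot}\|^2$. The orthogonality relations and the Cauchy–Schwarz inequality give

$$\|G_{i\cdot}\|\le\delta_i,\qquad\langle G_{i\cdot},X_{i\cdot}\rangle=\delta_i^2,\qquad\langle G_{i\cdot},X_{l\cdot}\rangle\le w_1\langle U_{i\cdot},P_{l\cdot}\rangle+\delta_i\delta_l. \tag{15}$$

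Consequently, one step decreases $\|X_{i\cdot}\|^2$ by an amount in $[\delta_i^2,2\delta_i^2]$. It decreases $\langle X_{i\cdot},X_{l\cdot}\rangle$ by at most $3\delta_i\delta_l$. The same statements hold for columns.

Call a row or column *null* if it is zero in $X_*$. Let $a_k$ be the Frobenius norm of the null rows of $X_k$, with $a_k=0$ if there are none. Then $a_k$ is nonincreasing and

$$a_k^2\le2\sum_{t\ge k}h_t^2. \tag{16}$$

Let column $j$ be null, and let $j'$ be any column. Summing the decreases from step $k$ onward and using Cauchy–Schwarz gives

$$\langle X_{\cdot j},X_{\cdot j'}\rangle\le3\|X_{\cdot j}\|\Big(\sum_{t\ge k}h_t^2\Big)^{1/2}=o(1)\|X_{\cdot j}\|.$$

We may replace $X_{\cdot j'}$ by its nonnegative limit, at the cost of another $o(1)\|X_{\cdot j}\|$. If row $l$ is not null, choose $j'$ with $(X_*)_{lj'}>0$. Since $\|U\|\le Ch$, we obtain

$$P_{lj}\le Ch+o(1)\|X_{\cdot j}\|\qquad(\text{column }j\text{ null, row }l\text{ not null}). \tag{17}$$

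*Step 2: a lower bound on the step.* We show that, for large $k$,

$$\|G\|^2\ge\frac{c\,h^3}{a+h}. \tag{18}$$

This holds whenever $\|G\|\ge ch$, and in particular when $w_1\|U\|\le w_2\|R\|/2$. Otherwise some entry satisfies $U_{ij}\le-ch$, and the column version of (15) gives

$$\|G\|\,\|X_{\cdot j}\|\ge ch^2. \tag{19}$$

Fix a sufficiently large constant $M$. If $\|X_{\cdot j}\|\le Mh$, then (19) implies (18). If $\|X_{\cdot j}\|>Mh$, some $l$ satisfies $P_{lj}\ge\|X_{\cdot j}\|/(2\sqrt m)$. The last inequality in (15) then gives

$$\|G\|\,\|X_{l\cdot}\|\ge w_1|U_{ij}|P_{lj}-h^2\ge ch\|X_{\cdot j}\|. \tag{20}$$

If column $j$ is not null, its norm is bounded below, and (20) gives $\|G\|\ge ch$. If it is null, then (17) forces row $l$ to be null, since $M$ and $k$ are large. In that case $\|X_{l\cdot}\|\le a$, and multiplying (19) and (20) gives $a\|G\|^2\ge ch^3$. This proves (18).

*Step 3: the rate.* By (3) and (18), for large $k$,

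$$h_k-h_{k+1}\ge\frac{c\,h_k^2}{a_k+h_k}. \tag{21}$$

Since $a_k+h_k$ is nonincreasing, summation yields $\sum_{t\ge k}h_t^2\le C(a_k+h_k)h_k$. Together with (16), this gives $a_k^2\le C(a_k+h_k)h_k$, and hence $a_k\le Ch_k$.

Now (21) shows that $h_{k+1}\le qh_k$ for some $q<1$ and all large $k$. Finally, $\|X_k-X_*\|_F\le\sum_{t\ge k}h_t\le Cq^k$. ∎

**Remark 3.** Theorem 4 places no condition on the rank or the zero pattern of the limit. As in [1], the limit may be the zero matrix.
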